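# Maintaining Approximately Core-Stable Committees with Constant Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

In approval-based multiwinner voting with dynamic candidate sets, candidates join and leave the election, and a committee of size $k$ has to stay proportional while changing little. Dong and Peters (2025) maintain a $\Theta(\log k)$-approximation of EJR+ with a constant amortized number of changes, and ask whether a constant approximation is possible. We show that it is, with any factor above one and for the much stronger requirement of core stability. For every $\varepsilon\in(0,1]$, we give a deterministic fully-dynamic algorithm that keeps the committee in the $(1+\varepsilon)$-core, satisfies $(1+\varepsilon)$-EJR+, and makes amortized $\mathcal O(\varepsilon^{-2}\log(2/\varepsilon))$ changes per round. This bound is independent of the committee size and of the numbers of voters and candidates. A randomized version runs in expected polynomial time and works against adaptive adversaries. The approach also extends to voters who join and leave.

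## 1. Dynamic Core Stability

Multiwinner voting asks for $k$ candidates who represent $n$ voters proportionally. For approval ballots, a standard requirement is extended justified representation (EJR) or its strengthening EJR+ (Aziz et al., 2017; Brill and Peters, 2023). A more demanding one is the *core*: no group of voters should be able to spend its share of the seats in a way that all its members prefer. Becker, Greger, and Peters (2026) recently proved that the core is never empty, via a notion called *core+* that implies both the core and EJR+.

Committees, however, outlive the election that produced them. Members resign, and comments on a civic participation platform expire while new ones are posted. Dong and Peters (2025) therefore asked whether proportionality can be kept up with few replacements. If candidates only join, they maintain $\alpha$-EJR+ with amortized $\alpha/(\alpha-1)$ changes. If candidates can also leave, they maintain the weaker axiom PJR+, but their guarantee for EJR+ degrades to a factor of $\Theta(\log k)$. The second part of their Open Question 2 asks whether $\mathcal O(1)$-EJR+ is compatible with amortized $\mathcal O(1)$ changes.

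**Our Results** We answer this question positively. For every $\varepsilon\in(0,1]$, a deterministic fully-dynamic algorithm satisfies $(1+\varepsilon)$-core+ with amortized $\mathcal O(\varepsilon^{-2}\log(2/\varepsilon))$ changes (Theorem 5.2). The factor $1+\varepsilon$ applies only to the size of a deviating group; utilities are not approximated. This algorithm uses exhaustive search. A randomized version runs in expected polynomial time, is always proportional, and meets the same bound in expectation up to a one-time term $\mathcal O(k)$ (Theorem 5.3). Finally, we allow the voters to change too, another direction proposed by Dong and Peters (Theorem 5.4).

The intuition for the logarithmic barrier is as follows. When a member leaves, the voters who paid for her are refunded. They may spend the refund on a candidate with few supporters, at a high price per voter. Later deletions may force them to join larger and larger groups at lower and lower prices. Thus, the same money can be spent once at each of about $\log k$ price levels.

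We prevent this by electing candidates *before* anyone has a claim to them. We compute core+ committees of geometrically growing sizes and seat a sparse selection of their members as *standbys*. Standbys keep the refunded voters from paying very high prices, while the large committees show that payments at very low prices are negligible. For fixed $\varepsilon$, only constantly many levels remain on average (Section 4). The main difficulty is that the adversary can delete the standbys. We handle this with a dynamic rounding procedure that loses only constant factors and works for all deletion sequences at once (Section 3).

**Further Related Work** From Dong and Peters (2025) we take the ideas of refunding payments and of recomputing periodically while keeping spare seats. From Becker et al. (2026) we take the payment certificates for core+, and we use their existence theorem as a black box.

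Do et al. (2022) obtain a logarithmic approximation of EJR when arriving candidates are accepted or rejected irrevocably, and Brill et al. (2023) consider possibly unavailable candidates. Chen et al. (2024), Dong et al. (2025), and Dong and Peters (2026) study reconfiguration between committees of a fixed election. Kehne et al. (2025) give randomized EJR+ rules whose output distribution moves by $\widetilde{\mathcal O}(k^3/n)$ when one ballot changes, and derive recourse bounds for changing ballots. Dütting et al. (2026) study fully-dynamic submodular maximization with low recourse, where the goal is to approximate a score.

Several of our tools have precedents. Geometric sequences of committees appear in Jiang et al. (2020), and random selection from a large pool protects against oblivious deletions in Kazemi et al. (2018). Rounding with fixed random thresholds is standard in online and dynamic set cover (see, e.g., Bhattacharya et al., 2023). The proof of Lemma 3.1 combines exhaustive sampling (Arora et al., 1999) with a change of measure as in PAC-Bayesian bounds (McAllester, 1999).

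## 2. Model and Notation

All logarithms are binary. For a vector $x$ and a set $S$, we write $x(S)=\sum_{c\in S}x_c$.

**Static Framework** Let $N=[n]$ be the voters and $C$ a finite set of candidates. Voter $i$ approves the set $A_i$, and $N_c=\{i\in N: c\in A_i\}$ are the supporters of $c$. A committee is a set $W\subseteq C$ of size $k$. For $\alpha\ge1$, a committee $W$

- satisfies *$\alpha$-EJR+* if there are no $c\in C\setminus W$, $\ell\in[k]$, and $S\subseteq N_c$ with $|S|\ge\alpha\ell n/k$ and $|A_i\cap W|<\ell$ for all $i\in S$;
- is in the *$\alpha$-core* if there are no nonempty $S\subseteq N$ and $Q\subseteq C$ with $|S|\ge\alpha|Q|n/k$ and $|A_i\cap Q|>|A_i\cap W|$ for all $i\in S$.

Let $W\subseteq C$ be a set of any size, $b\in[0,1]^N$ a vector of budgets, and $q>0$ a quota. A *$(b,q)$-certificate* for $W$ consists of prices $r_i\ge0$ and payments $p_{ic}\ge0$, for $i\in N$ and $c\in A_i\cap W$, such that

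**C1** $r_i+\sum_{c\in A_i\cap W}p_{ic}\ge b_i$ for all $i\in N$,

**C2** $p_{ic}\le r_i$ for all $i\in N$ and $c\in A_i\cap W$,

**C3** $\sum_{i\in N_c}r_i<q$ for all $c\in C\setminus W$,

**C4** $\sum_{i\in N_c}p_{ic}\le q$ for all $c\in W$.

If all budgets are $1$, we speak of a *$q$-certificate*. A committee satisfies *$\alpha$-core+* if it has an $(\alpha n/k)$-certificate. Scaling down each voter's numbers turns C1 into an equality, so $1$-core+ is exactly core+ (Becker et al., 2026, Theorem 3.2).

**Theorem 2.1** (Becker et al., 2026). *For every integer $s\ge1$, one can compute in polynomial time a set of at most $s$ candidates together with an $(n/s)$-certificate in which C1 holds with equality.*

For $s\ge|C|$ this is trivial, and we always take the set $C$ with prices $1$ and no payments. The next lemma repeats two arguments of Becker et al. for a general quota.

**Lemma 2.2.** *A committee satisfying $\alpha$-core+ satisfies $\alpha$-EJR+ and is in the $\alpha$-core.*

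*Proof.* Let $q=\alpha n/k$. By C1 and C2, $r_i\ge1/(|A_i\cap W|+1)$. An $\alpha$-EJR+ violation $(c,\ell,S)$ would give $\sum_{i\in N_c}r_i\ge|S|/\ell\ge q$, contradicting C3.

Next, suppose every voter in $S\neq\emptyset$ prefers $Q$ to $W$. For $i\in S$, the set $A_i\cap(Q\setminus W)$ is larger than $A_i\cap(W\setminus Q)$. Hence, C1 and C2 give
$$\sum_{c\in A_i\cap (Q\setminus W)}r_i+\sum_{c\in A_i\cap Q\cap W}p_{ic}\ge1 .$$
Summing over $S$ and using C3, C4, and $Q\setminus W\ne\emptyset$ yields $|S|<q|Q|$. □

The following facts are immediate from the definition.

*Observation 1.* A certificate for $W$ extends, with zero payments, to any superset of $W$. The same holds if a new candidate is added to both $C$ and $W$. The sum of a $(b,q)$-certificate and a $(1-b,q')$-certificate for the same set is a $(q+q')$-certificate.

**Online Algorithms** A *fully-dynamic* input is a sequence $C_0,C_1,\dots$ of finite candidate sets of size at least $k$, where consecutive sets differ in one candidate. The supporters of a candidate are revealed when she first appears. In round $t$, the algorithm outputs a committee $W_t\subseteq C_t$ without knowing the future. For $t\geq 1$, it thereby makes $|W_t\setminus W_{t-1}|$ *changes*. It satisfies an axiom if every $W_t$ does so with respect to $C_t$. Following Dong and Peters (2025), it makes *amortized $\ell$ changes* if, for every $t$, it makes at most $\ell t$ changes in rounds $1,\dots,t$.

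## 3. Standby Candidates

In this section, we round a fractional set of candidates while an adversary removes candidates. We are given an integer $h\ge1$ and rational weights $x\in[0,1]^C$ with $x(C)\le h$. A set $O$ of *open* candidates starts as $C$ and shrinks arbitrarily. We want a growing set $R$ of $\mathcal O(h)$ standbys such that, for most voters, the quantities
$$u_i=|A_i\cap R\cap O|\qquad\text{and}\qquad U_i=x(A_i\cap O)$$
satisfy $1+U_i=\mathcal O(1+u_i)$ throughout the entire process.

Each candidate independently draws a *threshold* $\theta_c\in[h+2]$ with
$$\Pr[\theta_c\le j]=\min(1,jx_c)\qquad\text{for } j=0,\dots,h+1 .$$
We only consider threshold vectors of positive probability. These satisfy $(\theta_c-1)x_c<1$ for all $c$. Each voter has a counter $a_i\in\{0,\dots,h\}$, initially $0$. The counters determine
$$z_c=\frac1n\sum_{i\in N_c}a_i,\qquad R=\{c\in C:\theta_c\le z_c+1\},\qquad \Phi=\sum_{c\in C}\min(1,x_cz_c).$$
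They are changed only by the following procedure, which may be called at any time.

> **Refresh.** While some voter $i$ has $a_i<h$ and $u_i<U_i/25$, increase $a_i$ by one.

The counters depend on the thresholds, both through this procedure and through the adversary. We therefore need a guarantee for all counter vectors simultaneously. We call the thresholds *good* if every $a\in\{0,\dots,h\}^N$ satisfies
$$|R|\le4\Phi+10h \tag{1}$$
and
$$\Phi\le12\,|\{c\in C:\theta_c\le z_c\}|+90h. \tag{2}$$
There are too many counter vectors for a union bound. Instead, we represent each of them by a random subset of only $h$ sampled voters.

**Lemma 3.1.** *The thresholds are good with probability at least $1/2$.*

*Proof.* For a tuple $I\in N^h$ and a set $J\subseteq[h]$, let $X_c=|\{j\in J: I_j\in N_c\}|$. Define
$$\Lambda^+=|\{c:\theta_c\le X_c+1\}|,\qquad \mu^+=\sum_c\min(1,x_c(X_c+1)),$$
$$\Lambda^-=|\{c:\theta_c\le\lfloor X_c/3\rfloor\}|,\qquad \mu^-=\sum_c\min(1,x_c\lfloor X_c/3\rfloor).$$
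For fixed $I$ and $J$, the variable $\Lambda^\pm$ is a sum of independent indicators with mean $\mu^\pm$. Thus, $\mathbb E_\theta[e^{\lambda\Lambda^\pm}]\le\exp((e^\lambda-1)\mu^\pm)$ for all real $\lambda$. Taking $\lambda=1$ and $\lambda=-1$ shows that
$$\Psi=\frac1{n^h}\sum_{I\in N^h}\ \sum_{J\subseteq[h]}\Big(e^{\Lambda^+-2\mu^+}+e^{\mu^-/2-\Lambda^-}\Big)$$
has expectation at most $2^{h+1}$. Moreover, $\Pr[\theta_c=j]\le x_c$ for $j\le h+1$, so $\Gamma=\sum_{c:\,\theta_c\le h+1}2^{-\theta_c}$ has expectation at most $h$. By Markov's inequality, with probability at least $1/2$ we have both $\Psi\le2^{h+3}\le e^{3h}$ and $\Gamma\le4h$. We fix such thresholds and show that they are good.

Let $a$ be any counter vector. Draw $I$ uniformly, and put each $j\in[h]$ into $J$ independently with probability $a_{I_j}/h$. From now on, expectations refer to this experiment. Given $I$, each set $J$ has probability at most $1$, so both exponentials in the definition of $\Psi$ have expectation at most $\Psi$. By Jensen's inequality,
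$$\mathbb E[\Lambda^+-2\mu^+]\le3h\qquad\text{and}\qquad\mathbb E[\mu^-/2-\Lambda^-]\le3h. \tag{3}$$
Each $X_c$ is binomial with $h$ trials and mean $z_c$. A median of a binomial variable is at least the floor of its mean (Kaas and Buhrman, 1980), so
$$\Pr[X_c\ge\lfloor z_c\rfloor]\ge1/2. \tag{4}$$

By (4), $\mathbb E[\Lambda^+]\ge|R|/2$. By concavity, $\mathbb E[\mu^+]\le\sum_c\min(1,x_c(z_c+1))\le\Phi+h$. Together with (3), this gives (1).

For (2), consider a candidate with $\theta_c>z_c$. Then
$$\Pr[X_c\ge3\theta_c]\le\mathbb E[2^{X_c}]\,8^{-\theta_c}\le e^{z_c}8^{-\theta_c}\le2^{-\theta_c},$$
and the probability is $0$ if $\theta_c=h+2$. Hence, $\mathbb E[\Lambda^-]\le|\{c:\theta_c\le z_c\}|+4h$. On the other hand, $\lfloor X_c/3\rfloor\ge(X_c+1)/3-1$ implies $\mu^-\ge\mu^+/3-h$, and (4) implies $\mathbb E[\mu^+]\ge\Phi/2$. Substituting into (3) yields
$$\Phi/12-h/2\le|\{c:\theta_c\le z_c\}|+7h,$$
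which is (2). □

The standby set is defined by $\theta_c\le z_c+1$, whereas (2) counts candidates with $\theta_c\le z_c$. This gap is essential. A candidate of the second kind who is still open has served many voters at moments when they had few standbys, so such candidates must be rare.

**Lemma 3.2.** *Suppose the thresholds are good and at most $2h$ candidates have left $O$. Then $|R|\le922h$. Moreover, there are numbers $g_i\ge1$ with $\sum_{i}g_i\le263n$ such that, at the end of every call of Refresh so far,*
$$1+U_i\le g_i(1+u_i)\qquad\text{for all } i\in N.$$

*Proof.* Whenever a counter $a_i$ is increased, record the current value of $U_i/n$. Let $Y$ be the sum of all recorded values.

An increase of $a_i$ raises $z_c$ by $1/n$ for all $c\in A_i$. If $c\notin R$ beforehand, then $z_c+1/n\le\theta_c-1$, as $z_c$ is a multiple of $1/n$. Since $(\theta_c-1)x_c<1$, the term of $c$ in $\Phi$ grows by $x_c/n$. Thus, $\Phi$ grows by at least $(U_i-u_i)/n\ge\frac{24}{25}U_i/n$. In total, $\Phi\ge\frac{24}{25}Y$.

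Now consider a candidate $c$ who is still open and has $\theta_c\le z_c$. She has been in $R$ since $z_c$ was equal to $\theta_c-1$. Hence, at least $n$ times, a counter $a_i$ was increased while $c$ was counted in $u_i$. As $u_i<U_i/25$ at every increase, there are at most $Y/25\le\Phi/24$ such candidates. By (2),
$$\Phi\le12(2h+\Phi/24)+90h.$$
Therefore, $\Phi\le228h$ and $Y\le238h$, and (1) gives $|R|\le922h$.

If $a_i=h$, let $U_i^*$ be the value of $U_i$ at the last increase of $a_i$. Otherwise, let $U_i^*=0$. Since $U_i$ never grows, voter $i$ contributed at least $hU_i^*/n$ to $Y$, and so $\sum_iU_i^*\le238n$. At the end of any call of Refresh, either $u_i\ge U_i/25$, or $a_i$ already equals $h$ and $U_i\le U_i^*$. We can thus take $g_i=25+U_i^*$. □

## 4. Repairing Deletions

Next, we show how to spend refunds on few candidates. Fix an initial candidate set $C$ and integers $s\ge h\ge1$, and let
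$$q=n/s,\qquad L=\log(2s/h).$$
In each round, a candidate may be deleted and the budgets $b_i\in[0,1]$, which start at $0$, may increase. We maintain a set with a $(b,q)$-certificate among the remaining candidates.

**Layers** For $j=1,2,\dots$, apply Theorem 2.1 to $C$ with size $2^{j+2}s$. This gives a set $V_j$ with a $(2^{-j-2}q)$-certificate $(r^j,p^j)$. We stop at the first $j$ with $2^{j+2}s\ge|C|$, so the last layer is $C$ and has no payments. The layers are computed once and never updated. Set
$$M_j=4^{j+1}s/h\qquad\text{and}\qquad x_c=\sum_{j:\,c\in V_j}1/M_j .$$
Then $x_c\le1$ and $x(C)\le\sum_j2^{-j}h\le h$, so Section 3 applies to $x$.

**Purchases** Besides $O$ and $R$, we keep a set $F$ of *bought* candidates, initially empty. A bought candidate $c$ has received a fixed *contribution* $\pi_{ic}$ from each supporter $i$. Every remaining candidate is either open or bought. A deleted candidate is removed from $O$ or $F$. In each round, including the initial one, we then run Algorithm 1.

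> **Algorithm 1** (Repair)
>
> 1. Call Refresh.
> 2. For each voter $i$, set $r_i=0$ if $b_i=0$. Otherwise, let $r_i$ be the smallest $\rho\in\{1,\frac12,\frac14,\dots\}$ with
> $$\rho(1+u_i)+\sum_{c\in A_i\cap F}\min(\pi_{ic},\rho)\ge b_i .$$
> 3. If some $c\in O$ has $\sum_{i\in N_c}r_i\ge q$, move $c$ from $O$ to $F$, set $\pi_{ic}=q\,r_i/\sum_{i'\in N_c}r_{i'}$ for all $i\in N_c$, and go to Step 1.
> 4. Output $F\cup(R\cap O)$.

The price in Step 2 exists, since the inequality holds for $\rho=1$ and fails for small $\rho$. The algorithm terminates because each purchase shrinks $O$. The contributions to a candidate sum to $q$, and each is at most the contributor's price at the time of purchase.

**Lemma 4.1.** *For any thresholds, the output of Algorithm 1 has a $(b,q)$-certificate among the remaining candidates. A candidate leaves the output only by being deleted.*

*Proof.* Use the last prices. Let $p_{ic}=\min(\pi_{ic},r_i)$ for $c\in F$ and $p_{ic}=r_i$ for $c\in R\cap O$. Then C1 follows from Step 2, and C2 is clear. At termination, $\sum_{i\in N_c}r_i<q$ for all open $c$. This gives C3, and also C4 for $R\cap O$. For $F$, C4 holds since the contributions sum to $q$. Finally, $R$ only grows, and a candidate who leaves $O$ without being deleted enters $F$. □

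The following proposition is the main step of our analysis.

**Proposition 4.2.** *Suppose the thresholds are good, at most $h$ candidates are deleted, and $\sum_ib_i\le B:=hq/(1024L)$. Then $|F|<h$ at all times, and every output has at most $923h$ members.*

*Proof.* The second statement follows from the first and Lemma 3.2. For contradiction, stop the process as soon as $|F|=h$. Let $F^*$ be the set $F$, and let $Z=C\setminus O$, at this moment. Then $|Z|\le2h$, so Lemma 3.2 provides numbers $g_i$ that are valid at every execution of Step 2 so far. From now on, $b_i$ denotes the final budget of voter $i$.

The contributions to $F^*$ sum to $hq$. We will split them into three kinds and show that their total is smaller.

Consider any execution of Step 2 with $r_i>0$. The value $r_i/2$ failed the test, and $\min(\pi,r_i/2)\ge\min(\pi,r_i)/2$. As budgets only grow, at that time
$$r_i(1+u_i)+\sum_{c\in A_i\cap F}\min(\pi_{ic},r_i)<2b_i. \tag{5}$$
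Note also that each member of $F^*$ has been in $F$ ever since her purchase.

**Claim 1:** For each $\rho>0$, the contributions of voter $i$ to members of $F^*$ that were bought while $r_i=\rho$ sum to at most $2b_i$.

Apply (5) just before the last such purchase. The last contribution is at most $r_i$. The earlier ones are also at most $r_i$, so they appear in full in the sum in (5). This proves the claim.

Define the *depth* $d_i$ of voter $i$ as the smallest $j$ with
$$\sum_{c\in A_i\cap V_j\cap Z}p^j_{ic}\le1/2.$$
It exists because the last layer has no payments. By C4, the payments to $Z$ in layer $j$ total at most $2h\cdot2^{-j-2}q$. So at most $2^{-j}hq\le2^{-j}n$ voters have depth above $j$, and therefore
$$\sum_i2^{d_i/2}\le\sum_{j\ge1}2^{1-j}n\cdot2^{j/2}\le5n. \tag{6}$$

Voters whose price was always $0$ contributed nothing, and we ignore them. For every other voter $i$, let $\rho_i$ be her highest price so far. Fix an execution of Step 2 at which it was attained, and call it her *peak*. Let $m_i$ be the value of $|A_i\cap V_{d_i}\cap O|$ at her peak, and set
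$$\tau_i=b_i/(1+m_i).$$
We call a contribution of $i$ to $F^*$ *expensive* if it was made while $r_i>\tau_i$, and *cheap* otherwise.

**Claim 2:** The expensive contributions of $i$ sum to at most $2b_i\log(4M_{d_i}g_i)$.

At her peak, $U_i\ge m_i/M_{d_i}$. By Lemma 3.2 and (5),
$$1+m_i\le M_{d_i}(1+U_i)\le M_{d_i}g_i(1+u_i)<2M_{d_i}g_ib_i/\rho_i .$$
Thus, $\rho_i<2M_{d_i}g_i\tau_i$, and the interval $(\tau_i,\rho_i]$ contains at most $\log(4M_{d_i}g_i)$ powers of two. Applying Claim 1 to each of them proves the claim.

**Claim 3:** The cheap contributions of $i$ to candidates in $V_{d_i}$ sum to at most $3b_i$.

Each contribution made before her peak is at most $\rho_i$. By (5) at the peak, these sum to at most $2b_i$. All candidates bought afterwards were open at the peak. Hence, at most $m_i$ of them lie in $A_i\cap V_{d_i}$, and her cheap contributions to them sum to at most $m_i\tau_i\le b_i$.

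**Claim 4:** Each $c\in F^*$ receives at most $q/2$ in cheap contributions from voters $i$ with $c\notin V_{d_i}$.

Let $j=d_i$. All candidates outside $Z$ were open at the peak of $i$. By the definition of depth, and by C1 and C2 for layer $j$,
$$\frac12\le r_i^j+\sum_{c'\in (A_i\cap V_j)\setminus Z}p^j_{ic'}\le(1+m_i)\,r_i^j .$$
As $b_i\le1$, we get $\tau_i\le2r_i^{d_i}$. By C3 for the layers not containing $c$, the contributions in question sum to at most
$$\sum_{j:\,c\notin V_j}\ \sum_{i\in N_c}2r_i^j\le\sum_{j\ge1}2^{-j-1}q=q/2 .$$
This proves the claim.

It remains to add up the bounds. Since $\log(4M_j)=2j+3+L$, the contributions covered by Claims 2 and 3 total at most
$$P=\sum_ib_i\,(9+2L+4d_i+2\log g_i).$$
Suppose that $y_i\ge1$ and $\sum_iy_i\le Kn$ for some $K\geq 1$. We use $\log y_i\le\log\lambda+y_i/\lambda$ with $\lambda=Kn/B\ge1$. Since $b_i\le1$ and $\sum_i b_i\le B$, this gives
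$$\sum_ib_i\log y_i\le B\log(2Kn/B).$$
We apply this to $y_i=2^{d_i/2}$, using (6), and to $y_i=g_i$. We also have $\log(n/B)=9+L+\log L\le11L$. Hence,
$$P\le B\Big(9+2L+8\log\frac{10n}B+2\log\frac{526n}B\Big)\le B\Big(55+2L+10\log\frac nB\Big)\le167BL<\frac{hq}6 .$$
Together with Claim 4, the contributions to $F^*$ sum to less than
$$hq/6+hq/2=2hq/3, \tag{7}$$
which is the desired contradiction. □

## 5. Fully-Dynamic Algorithms

We now combine a static committee on most of the seats with Algorithm 1 on the rest. Fix $\varepsilon\in(0,1]$, without loss of generality rational, and let $h=\lfloor\varepsilon k/3000\rfloor$. If $h=0$, we recompute a core+ committee in each round by Theorem 2.1. This takes at most $k<3000/\varepsilon$ changes per round, which suffices for Theorems 5.2 and 5.3. So assume $h\ge1$, and set
$$k_0=k-1000h,\qquad s=\lceil2k/\varepsilon\rceil,\qquad T=\Big\lfloor\frac{hk_0}{1024Ls}\Big\rfloor,$$
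with $q=n/s$ and $L=\log(2s/h)$ as before. Then $T\le h$ and $k_0\ge(1-\varepsilon/3)k\ge k/(1+\varepsilon/2)$. Since $s/h=\mathcal O(\varepsilon^{-2})$, we also have
$$\frac k{T+1}=\mathcal O\big(\varepsilon^{-2}\log(2/\varepsilon)\big). \tag{8}$$

**Epochs** An *epoch* consists of a starting round and the following $T$ rounds. In the starting round, let $C$ be the current candidate set. We apply Theorem 2.1 with size $k_0$ to obtain a *base* $W^0$ with certificate $(r^0,p^0)$. We also initialize Section 4 on $C$, which includes choosing thresholds.

Candidates who join during the epoch are treated as new, even if they were present before, and are not passed to Algorithm 1. Deletions of candidates from $C$ are passed on. If $D\subseteq C$ is the set deleted so far, the budgets are the refunds
$$b_i=\sum_{c\in A_i\cap W^0\cap D}p^0_{ic}\le1 .$$
The *essential set* $E$ consists of $W^0\setminus D$, the output of Algorithm 1, and the new candidates who are still present. If $|E|\le k$, we output a committee that contains $E$ and, subject to this, as many members of the previous committee as possible. If $|E|>k$, the epoch *fails*.

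**Lemma 5.1.** *Every committee output during an epoch satisfies $(1+\varepsilon)$-core+, and an epoch makes at most $4k$ changes. An epoch with good thresholds does not fail.*

*Proof.* The surviving part of $(r^0,p^0)$ is a $(1-b,n/k_0)$-certificate for $W^0\setminus D$ in $C\setminus D$. By Lemma 4.1 and Observation 1, the committee has a certificate with quota $n/k_0+n/s\le(1+\varepsilon)n/k$.

The starting round makes at most $k$ changes. Afterwards, each change either seats a candidate who has just entered $E$ or fills a seat vacated by a deletion. Candidates leave $E$ only by deletion, so there are at most $k+T$ changes of the first kind and $T$ of the second. In total, these are at most $2k+2T\le4k$.

Finally, at most $T\le h$ candidates are deleted, and C4 gives $\sum_ib_i\le Tn/k_0\le hq/(1024L)$. For good thresholds, Proposition 4.2 thus yields $|E|\le k_0+923h+T\le k$. □

Lemma 5.1 bounds the changes up to an additive term $4k$, which the definition of amortization does not allow. We remove this term by choosing the initial state carefully.

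**Theorem 5.2.** *For every $\varepsilon\in(0,1]$, there is a deterministic fully-dynamic algorithm that satisfies $(1+\varepsilon)$-core+ and makes amortized $\mathcal O(\varepsilon^{-2}\log(2/\varepsilon))$ changes. In particular, its committees are in the $(1+\varepsilon)$-core and satisfy $(1+\varepsilon)$-EJR+.*

*Proof.* Good thresholds exist by Lemma 3.1 and can be found by a finite search. Let $f$ be the algorithm that runs one epoch after another with good thresholds, breaking all ties by a fixed rule. By Lemma 5.1, it makes at most $\ell t+4k$ changes in rounds $1,\dots,t$, where $\ell=\lceil4k/(T+1)\rceil$.

Given $C_0$, let $\Omega$ consist of $C_0$ and, for each $S\subseteq N$, of $4k$ fictitious candidates whose supporters are exactly $S$. A *rehearsal* is an input sequence of subsets of $\Omega$ that starts and ends with $C_0$. Its *excess* is the number of changes $f$ makes on it, minus $\ell$ times its number of updates. The excess is an integer of at most $4k$, and the empty rehearsal has excess $0$. So there is a rehearsal $\sigma$ of maximum excess, and this excess is nonnegative.

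We can compute $\sigma$. The state of $f$ is given by the candidate set at the start of the epoch, the updates since then, and the current committee. Within $\Omega$, there are finitely many states. No reachable cycle of states has positive excess, since repeating it would violate the bound $\ell t+4k$. Hence, it suffices to search the rehearsals that repeat no state.

Our algorithm privately runs $f$ on $\sigma$ and outputs the resulting committee as $W_0$. It then forwards the real updates to $f$. Each candidate outside $C_0$ who first appears in rounds $1,\dots,4k$ is permanently identified with a separate fictitious candidate having the same supporters.

Let $\Delta_t$ be the number of changes in rounds $1,\dots,t$. If $t\le4k$, then $\sigma$, followed by the $t$ real updates and then by their reversal, is a rehearsal. Its excess is at least that of $\sigma$ plus $\Delta_t-2\ell t$, so $\Delta_t\le2\ell t$ by maximality. If $t>4k$, apply the guarantee of $f$ to $\sigma$ followed by the real updates. Since $\sigma$ has nonnegative excess, $\Delta_t\le\ell t+4k\le2\ell t$. The theorem now follows from (8) and Lemma 2.2. □

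For an efficient algorithm, we do not need to verify that the thresholds are good.

**Theorem 5.3.** *For every $\varepsilon\in(0,1]$, there is a randomized fully-dynamic algorithm with expected polynomial time per round that always satisfies $(1+\varepsilon)$-core+. In expectation, it makes $\mathcal O(k+t\,\varepsilon^{-2}\log(2/\varepsilon))$ changes in rounds $1,\dots,t$. This holds even if each update may depend on all earlier random choices.*

*Proof.* Draw fresh thresholds for each epoch. If an epoch fails, start a new one in the same round. Conditional on the past, each epoch has good thresholds with probability at least $1/2$, and then it lasts $T+1$ rounds whatever the updates are. At most $1+t/(T+1)$ such epochs start by round $t$. Whether an epoch starts by round $t$ is decided before its thresholds are drawn. So the expected number of all epochs started by then is at most $2+2t/(T+1)$. Lemma 5.1 and (8) give the bound on the changes.

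In each round, at most two epochs start in expectation. An epoch computes $\mathcal O(1+\log|C|)$ layers, increases counters at most $nh$ times, and makes at most $|C|$ purchases. Nonzero prices are powers of two of value at least $b_i/(|C|+1)$, so all numbers have polynomial length. □

**Dynamic Voters** Finally, we also allow rounds in which one voter joins or leaves. The electorate stays nonempty, and proportionality refers to the current voters. We give each candidate update the *weight* $\log(2/\varepsilon)$. A voter update gets the weight $(k/n')\log(2k/\varepsilon)$, where $n'$ is the number of voters just before it.

**Theorem 5.4.** *For every $\varepsilon\in(0,1]$, there is a deterministic algorithm for dynamic candidates and voters that satisfies $(1+\varepsilon)$-core+ and makes $\mathcal O(k+w/\varepsilon^2)$ changes on every update sequence of total weight $w$.*

*Proof.* First let $h\ge1$. We use epochs with good thresholds, where $n$ is the number of voters at the start of the epoch. An epoch admits up to $T$ candidate updates and up to
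$$T'=\Big\lfloor\frac{hq}{16\log(16s)}\Big\rfloor\le\frac{\varepsilon n}4$$
voter updates. The first update beyond either limit starts a new epoch.

Voters who leave stay in the computation until the epoch ends. A *newcomer*, that is, a voter who joins during the epoch, gets price $0$ and no payments in the base. In Algorithm 1, she has budget $1$ and takes part in Steps 2 and 3, but not in Refresh.

We check that Proposition 4.2 still holds. The bound (7) applies unchanged to the contributions of the original voters, and Claim 1 also applies to newcomers. There are at most $n$ newcomers, so their contributions at prices of at most $1/(8s)$ amount to at most $q/8$ per candidate. There are at most $\log(16s)$ higher prices, so their other contributions to $F^*$ total at most $2T'\log(16s)\le hq/8$. As $2/3+1/8+1/8<1$, we reach the same contradiction.

Hence, the proof of Lemma 5.1 again gives at most $4k$ changes per epoch and a certificate with quota $(1+\varepsilon)n/k$. Dropping the departed voters preserves the certificate. At least $(1-\varepsilon/4)n$ voters are present, so the committee satisfies $(1+2\varepsilon)$-core+.

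Consider the updates after the start of a completed epoch, up to and including the one that ends it. They include $T+1$ candidate updates, or $T'+1=\Omega(\varepsilon^2n/\log(2k/\varepsilon))$ voter updates with $n'\le2n$. In both cases, their weight is $\Omega(\varepsilon^2k)$. This gives the claimed bound.

If $h=0$, we recompute a core+ committee at every candidate update, and whenever more than $\varepsilon n/(4k)$ voter updates have occurred since the last computation. In between, newcomers get price $1$ and no payments. This raises the quota by at most $\varepsilon n/(4k)$, so $(1+2\varepsilon)$-core+ holds again. Each recomputation makes at most $k<3000/\varepsilon$ changes and is charged to updates of weight $\Omega(\varepsilon)$.

Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. □

## 6. Conclusion and Open Questions

For any fixed slack in the quota, core stability can be maintained under arrivals and departures of candidates with a constant amortized number of replacements. Table 1 compares this with the earlier guarantees. Our constants are large and we have not tried to optimize them; the contribution is that they do not depend on the election.

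| Axiom | Setting | Amortized changes | Source |
|---|---|---|---|
| PJR+ | fully-dynamic | $2$ | Dong and Peters (2025) |
| $\Theta(\log k)$-EJR+ | fully-dynamic | $2$ | Dong and Peters (2025) |
| $(1+\varepsilon)$-EJR+ | incremental | $1+1/\varepsilon$ | Dong and Peters (2025) |
| $(1+\varepsilon)$-core and $(1+\varepsilon)$-EJR+ | fully-dynamic | $\mathcal O(\varepsilon^{-2}\log(2/\varepsilon))$ | Theorem 5.2 |

*Table 1.* Guarantees for approval preferences with dynamic candidate sets.

Our results do not cover the exact axioms, and our algorithms may make many changes in a single round. We close with two questions.

**Open Question 1.** *Can $\mathcal O(1)$-core+ be maintained with $\mathcal O(1)$ changes in every round?*

**Open Question 2.** *Do amortized $\mathcal O(1/\varepsilon)$ changes suffice for $(1+\varepsilon)$-core+? Can a bound independent of $k$ be achieved in deterministic polynomial time?*

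## References

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 1999.

H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.

P. Becker, M. Greger, and D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.

S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. *FOCS*, 2023.

M. Brill, H. Dindar, J. Israel, J. Lang, J. Peters, and U. Schmidt-Kraepelin. Multiwinner voting with possibly unavailable candidates. *AAAI*, 2023.

M. Brill and J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.

J. Chen, C. Hatschka, and S. Simola. Multi-winner reconfiguration. *NeurIPS*, 2024.

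V. Do, M. Hervouin, J. Lang, and P. Skowron. Online approval committee elections. *IJCAI*, 2022.

C. Dong, F. Frank, J. Peters, and W. Suksompong. Reconfiguring proportional committees. arXiv:2504.15157, 2025.

C. Dong and J. Peters. Maintaining proportional committees with dynamic candidate sets. *ICML*, 2025.

C. Dong and J. Peters. All's fair that ends fair? Reconfiguring proportional committees with ordinal preferences. arXiv:2612.13647, 2026.

P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam. A general framework for dynamic consistent submodular maximization. arXiv:2606.04946, 2026.

Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *STOC*, 2020.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

E. Kazemi, M. Zadimoghaddam, and A. Karbasi. Scalable deletion-robust submodular maximization: Data summarization with privacy and fairness constraints. *ICML*, 2018.

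G. Kehne, U. Schmidt-Kraepelin, and K. Sornat. Robust committee voting, or the other side of representation. arXiv:2506.18643, 2025.

D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.
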